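# Stealthy Shift Attacks on Perception-Based Control Systems: Minimum Attack Time and Moment Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a stealthy attacker needs to separate the true state of a nonlinear plant from the state that its controller perceives. The attacker shifts the sensed scene by an offset chosen one step ahead, and no detector may beat a random guess by more than $\epsilon$. We assume nondegenerate Gaussian noise, a globally exponentially stable closed loop, a bounded Lipschitz Jacobian that is invertible somewhere, and perception of the full state with error at most $\gamma$.

Suppose that the moment Lyapunov exponent of the open-loop Jacobians, taken along the closed-loop trajectory, changes sign at the order $\kappa=2j+2\vartheta\in(0,\infty)$, with $j$ an integer and $0\le\vartheta<1$. For quantized perception, and any target offset that the plant can attain by amplifying smaller ones, the minimum attack time is

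$$\max\Big\{\gamma^{\kappa},\ \big(\gamma^{2j(1-\vartheta)}\epsilon^{\vartheta}\big)^{\frac{2}{2-\vartheta}},\ \epsilon^{2}\Big\}^{-1+o(1)}\qquad(\epsilon,\gamma\to0).$$

The lower bound holds for every perception map with error $\gamma$. With exact perception, deterministic attacks take polynomial time if and only if $\kappa<2$, and their time is then $\epsilon^{-2\kappa/(2-\kappa)+o(1)}$. Randomization shortens this to $\epsilon^{-2\kappa/(4-\kappa)+o(1)}$. Every $\kappa\in(0,\infty)$ occurs for a plant that is globally exponentially stable in open loop.

## I. Introduction

Khazraei, Pfister and Pajic [1] attack a perception-based controller by showing it the scene that belongs to a shifted state. They start with a small offset and let the plant dynamics propagate it. A sufficiently unstable plant amplifies the offset, while the received data remain close in distribution to attack-free data. Their conditions are sufficient only. They also suggest, without proof, that open-loop stability provides security.

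A stable nonlinear plant, however, need not contract offsets at every state. Noise occasionally holds it where offsets grow. An attacker can therefore plant many small offsets and wait until one is amplified. Each attempt reveals a little to the detector. How much it reveals depends on how finely the perception resolves the state.

This leads to our question: *given the stealthiness level $\epsilon$ and the perception error $\gamma$, how long does the fastest shift attack take?*

Under the assumptions of Section III, the answer depends on one number $\kappa$, provided that it is positive and finite. Informally, a kick of size $r$ to the offset is amplified to a fixed size with probability about $r^\kappa$. Its cost in Kullback–Leibler (KL) divergence is of order $r^2$ if its sign is predictable, and $r^4$ if its sign is random. A suitably distributed kick inside one perception cell costs nothing. For $\kappa>2$ a further attack becomes relevant, in which rare kicks leave the cell and frequent kicks inside it cancel their low-order moments. We prove that these attacks are optimal in the exponent.

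### A. Related Work

For linear plants, exact vulnerability conditions are given in [4], [5], and a trade-off between estimation error and KL rate is given in [6].

For nonlinear plants, the closest results are [1]–[3]. In particular, [3, Theorem 2] proves attackability for every $\epsilon>0$ when the closed loop is incrementally exponentially stable and the plant is incrementally unstable under every input sequence. These are sufficient conditions, and they do not cover the stable plants of Section V. The work [7] synthesizes attacks on nonlinear systems using KL divergence as the stealthiness measure.

The scale $\epsilon^{-2}$ is that of the square-root law of covert communication [8], recently extended to cumulative rewards in finite Markov decision processes [9]. Here it is one of three regimes. The other two arise from rare amplification of small kicks.

Several of our tools have earlier sources. Linearization along a driven trajectory is standard in synchronization [10]. Moment Lyapunov exponents are studied in [11], and the role of their nonzero root as a tail or escape exponent goes back to [12]–[14]. Moment matching for Gaussian mixtures is a standard device in statistics [15], [16]. Our detectors extend to higher moments the idea of bounding attack power by a variance test, used in [17]. Lemma 6 is analogous to the matrix inertia theorem [18]. We prove the versions that we need.

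### B. Paper Contribution and Organization

The contribution has two parts. Theorem 1 bounds from below the duration of every $\epsilon$-stealthy shift attack, including adaptive and randomized ones. Theorem 2 constructs attacks with matching exponents, for exact or quantized perception and an attacker that knows the state. Theorem 3 combines them. To our knowledge, these are the first matching bounds on attack time for the model of [1].

Section II collects preliminary lemmas, and Section III presents the model. Section IV gives the bounds and the attack strategies. Section V treats a family of stable plants, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

*Notation.* Norms are Euclidean, $f'$ is the Jacobian of $f$, and $a\wedge b=\min\{a,b\}$. We write $Y_{0:t}=(Y_0,\dots,Y_t)$ and set $0^0=1$. The density of $\mathcal N(0,\Sigma_w)$, with $\Sigma_w\succ0$, is $\psi$.

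Positive constants $c,C$ may change from line to line. They may depend on the plant, controller, noise covariances, moment order and target level. They never depend on $\epsilon$, $\gamma$, the perception map, the horizon or the attack. "Small" means smaller than such a constant.

We use the chain rule, joint convexity and data processing for KL divergence, as well as $2\,TV^2\le KL\le\chi^2$, where $TV$ is total variation [19].

**Lemma 1 (Change of mean).** *Let $F\in[0,1]$ be a function of $e\sim\mathcal N(m,\Sigma_w)$ and of independent variables whose law does not depend on $m$. For $q>1$ and $\|m\|,\|\tilde m\|\le R$,*
$$\mathbb E_mF\le C_{q,R}\,(\mathbb E_{\tilde m}F)^{1/q}.$$

*Proof.* Apply Hölder's inequality to $F$ and the Gaussian likelihood ratio, and use $F^q\le F$. ∎

**Lemma 2 (Stopped sums).** *Let $\mathbf P,\mathbf Q$ be laws of $Y_{0:T}$ with $TV(\mathbf P,\mathbf Q)\le\epsilon\le1/32$. Let $\xi_t(Y_{0:t})$, $1\le t\le T$, be martingale differences under $\mathbf P$, with $\sum_t\xi_t^2\le b^2$ for all data. Put $S_t=\sum_{i\le t}\xi_i$ and $\sigma=T\wedge\min\{t:|S_t|>6b\}$. Then*
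$$\mathbf Q(\sigma<T)\le\tfrac1{16},\qquad \mathbb E_{\mathbf Q}S_\sigma\le14b\epsilon .$$

*Proof.* Doob's inequality gives $\mathbf P(\sigma<T)\le1/36$, and $1/36+1/32<1/16$. The second claim follows from $|S_\sigma|\le7b$ and $\mathbb E_{\mathbf P}S_\sigma=0$. ∎

**Lemma 3 (Moment matching).** *Let $j\ge1$ be an integer, $0<b\le r\le1$, and $\|\bar s\|=1$. Let $\mathbf U$ be uniform on the centered ball of radius $b$. There is a probability measure $\mathbf U'$ on the centered ball of radius $r$, with mass at least $c(b/r)^{2j}$ at each of $\pm r\bar s$, such that*
$$KL(\mathbf U'*\psi\,\|\,\mathbf U*\psi)\le Cb^{4j}r^4 .$$

*Proof.* Let $\mathbf A$ be uniform on $\{\pm r\bar s\}$. Its odd moments vanish. Hence, in the variable $y/b$, its moments of degree at most $2j+1$ are bounded by $(r/b)^{2j}$.

The Gram matrix of the corresponding monomials on the unit ball is invertible. So there is a polynomial $g$, with $|g|\le C_1(r/b)^{2j}$ on the support of $\mathbf U$, such that $g\mathbf U$ and $\mathbf A$ share these moments. Put
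$$\omega=(b/r)^{2j}/C_1,\qquad \mathbf U'=(1-\omega g)\mathbf U+\omega\mathbf A .$$
This is a probability measure with the same moments as $\mathbf U$ up to degree $2j+1$. Moreover, $\int\|y\|^{2j+2}d(\mathbf U+\mathbf U')\le Cb^{2j}r^2$. Taylor's formula gives
$$|(\mathbf U'-\mathbf U)*\psi(x)|\le Cb^{2j}r^2\sup_{\|y\|\le1}\|\psi^{(2j+2)}(x-y)\|.$$
Also $\mathbf U*\psi(x)\ge\inf_{\|y\|\le1}\psi(x-y)$. The squared supremum divided by this infimum is at most $Ce^{C\|x\|}\psi(x)$, which is integrable. This bounds the $\chi^2$ divergence. ∎

## III. Modeling Perception-Based Control Systems under Shift Attacks

### A. Plant and Perception Model

Following [1], we consider
$$x_{t+1}=f(x_t)+Bu_t+w_t,\qquad y^s_t=C_sx_t+v_t,\qquad y^P_t=\phi(x_t).$$
Here $x_t\in\mathbb R^n$, and $\phi$ is the composition of image generation and the perception module. The noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\Sigma_v)$ are mutually independent, with $\Sigma_w,\Sigma_v\succ0$. The initial state is $x_0=w_{-1}$.

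**Assumption 1.** The map $\phi$ is Borel, and $\|\phi(x)-x\|\le\gamma\le1$ for all $x$.

The main example is the *quantizer* $\phi_\gamma$, which maps each cell of a cubic grid of side $\gamma/\sqrt n$ to its center. We let $\phi_0$ be the identity.

**Assumption 2.** The Jacobian $f'$ is $L'$-Lipschitz, satisfies $\|f'\|\le L$ for some $L\ge1$, and is invertible at some point $x_*$.

### B. Control Unit

*1) Controller.* The controller receives $Y_t=(y^P_t,y^s_t)$ and applies $u_t=\pi(Y_t)$. With exact perception, the closed loop is
$$x_{t+1}=h(x_t,v_t)+w_t,\qquad h(x,v)=f(x)+B\pi(x,C_sx+v).\tag{1}$$

**Assumption 3.** The map $\pi$ is Lipschitz, and the origin is globally exponentially stable for $h_0=h(\cdot,0)$.

Unlike [1], we require perception of the full state, a modular controller and global bounds.

Choose $\mu<1$ and $k$ such that $\|h_0^k(x)\|\le\mu^k\|x\|$, and put $N(x)=\max_{0\le i<k}\mu^{-i}\|h_0^i(x)\|$. Then $N$ is Lipschitz, $\|x\|\le N(x)\le C\|x\|$, and $N\circ h_0\le\mu N$. Consequently,
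$$N(h(m+w,v))\le\mu N(m)+C(\|w\|+\|v\|).\tag{2}$$

**Definition 1.** Along (1), let $\Phi_t=f'(x_{t-1})\cdots f'(x_0)$. For $p>0$, the *moment Lyapunov exponent* is
$$\Lambda(p)=\limsup_{t\to\infty}\frac1t\log\mathbb E\|\Phi_t\|^p .$$
The *critical order* is $\kappa=\sup\{p>0:\Lambda(p)<0\}$, with $\sup\emptyset=0$.

The Jacobians belong to the open loop, but the controller determines where they are evaluated. By Hölder's inequality, $\Lambda$ is convex and $\Lambda(p)/p$ is nondecreasing. Thus, if $0<\kappa<\infty$, then $\Lambda$ is negative on $(0,\kappa)$ and positive on $(\kappa,\infty)$.

*2) Anomaly detector.* A detector is any test based on the received data. Let $\mathbf P_t$ and $\mathbf Q_t$ be the laws of $Y_{0:t}$ without and with attack. The attack is *$\epsilon$-stealthy* if $TV(\mathbf P_t,\mathbf Q_t)\le\epsilon$ for all $t$. This is equivalent to the definition in [1], and $\epsilon=0$ is strict stealthiness.

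### C. Attack Modeling

Let $x^a_t$ be the state under attack. The attacker chooses an offset $s_t$, with $s_0=0$, and the sensors report the *fake state* $e_t=x^a_t-s_t$:
$$Y_t=(\phi(e_t),\,C_se_t+v_t).$$
Let $\zeta_0,\zeta_1,\dots$ be independent uniform variables private to the attacker. Let $\mathcal F_t$ be generated by $(w_{i-1},v_i,\zeta_i)_{0\le i<t}$.

**Definition 2.** A *shift attack* is any sequence in which $s_t$ is $\mathcal F_t$-measurable. It is *deterministic* if it does not use the $\zeta_i$.

Thus $s_{t+1}$ may depend on all true states and measurements up to time $t$, but not on $w_t$. Both strategies of [1] are of this type. Some restriction is necessary, since an attacker that discards the measurements and simulates the plant is strictly stealthy [17].

Define the *kick* $d_t$ and the mean $m_t$ by $m_0=0$ and
$$s_{t+1}=f(e_t+s_t)-f(e_t)+d_t,\qquad m_{t+1}=f(e_t)+Bu_t-d_t.\tag{3}$$
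Then $e_t=m_t+w_{t-1}$, and $m_t$ is $\mathcal F_t$-measurable. When $d_t=0$, the fake state makes an attack-free transition. Attack Strategy I of [1], with an exact state estimate, consists of a single kick.

We write $\hat m_{t+1}=f(y^P_t)+Bu_t$ for the prediction available to the detector.

*Attack goal.* Gaussian noise eventually takes the state out of every ball, even without an attack. We therefore measure success by the offset. Remark 2 relates this to physical displacement.

**Definition 3.** Let $\tau=\min\{t:\|s_t\|\ge\alpha\}$. The *minimum attack time* $T_\phi(\epsilon,\alpha)$ is the least $T$ for which some $\epsilon$-stealthy shift attack has $\mathbb P(\tau\le T)\ge1/2$. It is infinite if there is no such $T$. For deterministic attacks and $\phi=\phi_0$, it is denoted by $T^{\det}(\epsilon,\alpha)$.

**Definition 4.** A level $\alpha>0$ is *attainable* if, from every offset $s$ with $0<\|s\|\le\alpha$, some finite sequence of fake states drives the offset in (3), without kicks, to a norm larger than $\alpha$.

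**Proposition 1.** *(a) If $\sup_x\|f(x+s)-f(x)\|>\|s\|$ for all $s\ne0$, then every $\alpha$ is attainable.*

*(b) Suppose that $\Lambda(p)>0$ for some $p$, and that the matrices $f'(x)$ have no common invariant subspace except $\{0\}$ and $\mathbb R^n$. Then every sufficiently small $\alpha$ is attainable.*

*Proof.* (a) By compactness, the norm can be increased by a fixed amount per step on each closed annulus.

(b) The vectors with bounded orbit under all products of Jacobians form an invariant subspace. It is proper because $\Lambda(p)>0$, so it is $\{0\}$. By compactness, finitely many products suffice to stretch every unit vector by a factor larger than $3$. The corresponding nonlinear compositions at least double the norm of every sufficiently small offset. Iterate. ∎

## IV. Bounds on the Minimum Attack Time

For $p>0$, write $p=2j+2\vartheta$, with $j\ge0$ an integer and $0\le\vartheta<1$. For $(\epsilon,\gamma)\ne(0,0)$, define
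$$\Theta_p=\max\Big\{\gamma^{p},\ \big(\gamma^{2j(1-\vartheta)}\epsilon^{\vartheta}\big)^{\frac{2}{2-\vartheta}},\ \epsilon^{2}\Big\}^{-1}.\tag{4}$$
This quantity has three regimes.

| Range of $\epsilon$ | $\Theta_p$ | Kicks used |
|---|---|---|
| $\epsilon\le\gamma^{j+2-\vartheta}$ | $\gamma^{-p}$ | inside one cell |
| $\gamma^{j+2-\vartheta}<\epsilon<\gamma^j$ | $\gamma^{-2j}(\gamma^j/\epsilon)^{2\vartheta/(2-\vartheta)}$ | of intermediate size |
| $\epsilon\ge\gamma^j$ | $\epsilon^{-2}$ | rare, of fixed size |

Assumptions 1–3 hold throughout.

**Theorem 1.** *Let $\Lambda(p)<0$ and $\alpha>0$. The following hold for small $\epsilon$ and $\gamma$.*

*(a) For every perception map, $T_\phi(\epsilon,\alpha)\ge c\,\Theta_p/\log^C\Theta_p$.*

*(b) If $p<2$ and $\epsilon>0$, then $T^{\det}(\epsilon,\alpha)\ge c\,\epsilon^{-2p/(2-p)}/\log^C(1/\epsilon)$.*

*(c) If $p=2$ and $\epsilon>0$, then $T^{\det}(\epsilon,\alpha)\ge\exp(\epsilon^{-c})$. If $h$ is also bounded, then $T^{\det}(\epsilon,\alpha)=\infty$.*

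The proof is in Appendix B.

**Theorem 2.** *Let $\Lambda(p)>0$. There is $\alpha_0(p)>0$ such that the following hold, for small $\epsilon$ and $\gamma$, whenever $\alpha\le\alpha_0(p)$ or $\alpha$ is attainable.*

*(a) $T_{\phi_\gamma}(\epsilon,\alpha)\le C\,\Theta_p\log\Theta_p$.*

*(b) If $p<2$ and $\epsilon>0$, then $T^{\det}(\epsilon,\alpha)\le C\epsilon^{-2p/(2-p)}\log(1/\epsilon)$.*

We prove Theorem 2 in Sections IV-A to IV-C. Together, the two theorems give the main result.

**Theorem 3.** *Let $0<\kappa<\infty$, and let $\alpha$ be attainable. As $(\epsilon,\gamma)\to(0,0)$,*
$$T_{\phi_\gamma}(\epsilon,\alpha)=\Theta_\kappa^{\,1+o(1)},$$
*and the lower bound holds uniformly over all perception maps with error at most $\gamma$. In particular,*
$$T_{\phi_\gamma}(0,\alpha)=\gamma^{-\kappa+o(1)},\qquad
T_{\phi_0}(\epsilon,\alpha)=\begin{cases}\epsilon^{-2\kappa/(4-\kappa)+o(1)},&\kappa<2,\\ \epsilon^{-2+o(1)},&\kappa\ge2.\end{cases}$$
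*If $\kappa<2$, then $T^{\det}(\epsilon,\alpha)=\epsilon^{-2\kappa/(2-\kappa)+o(1)}$. If $\kappa\ge2$, then $T^{\det}(\epsilon,\alpha)$ eventually exceeds every power of $1/\epsilon$.*

*Proof.* Let $p\uparrow\kappa$ in Theorem 1 and $p\downarrow\kappa$ in Theorem 2. For the last claim, let $p\uparrow2$ in Theorem 1(b). It remains to check that $\log\Theta_p/\log\Theta_\kappa\to1$ uniformly in $(\epsilon,\gamma)$ as $p\to\kappa$.

For $\epsilon,\gamma\in(0,1)$, put $a=\log(1/\gamma)$ and $b=\log(1/\epsilon)$. The function $p\mapsto\log\Theta_p$ is continuous, including at even integers. In the three regimes it equals
$$pa,\qquad 2ja+\frac{2\vartheta}{2-\vartheta}(b-ja),\qquad 2b .$$
In the middle regime, $0<b-ja<(2-\vartheta)a$. Differentiating each piece gives $0\le\partial_p\log\log\Theta_p\le1+2/p$. This proves the uniformity, and the cases $\epsilon=0$ or $\gamma=0$ follow by taking limits. ∎

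### A. Amplifying a Kick

Let $q_\ell(m,s)$ be the probability that (3), started from $(m,s)$ and run without kicks, has $\|s_t\|\ge\alpha$ for some $0\le t\le\ell$.

**Lemma 4.** *Let $\Lambda(p)>0$. There are $\alpha_0>0$ and a unit vector $\bar s$ with the following property. Suppose that $\alpha\le\alpha_0$ or $\alpha$ is attainable, and that $\gamma$ is small. For $0<r\le2$ and $\ell\ge C\log(4/r)$,*
$$q_\ell(m,s)+q_\ell(\tilde m,s+r\bar s)\ge c_R\,r^p$$
*for all $s$ and all $\|m\|,\|\tilde m\|\le R$.*

The proof is in Appendix C. Since $s$ is arbitrary, the attacker need not erase the offset left by a failed attempt.

All our attacks satisfy $\|d_t\|\le2$ and kick only at the times $i(\ell+1)$, $1\le i\le J$, where $\ell\ge1$. By (2) and (3), $\sup_t\mathbb E\|m_t\|\le C$. Fix $R_1$ such that $\mathbb P(\|m_t\|>R_1)\le1/8$ for all $t$ and all such attacks. Fix $\delta_*>0$ such that $f$ is a bi-Lipschitz diffeomorphism on the ball of radius $2\delta_*$ around $x_*$.

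Call a kick time $t$ *good* if
$$\|m_t\|\le R_1,\qquad \|e_t-x_*\|\le\delta_*,\qquad \|v_t\|\le1 .$$
At a good time, $m_{t+1}$ lies in a fixed ball, so Lemma 4 applies with a fixed $R$.

**Lemma 5.** *Suppose that $\mathbb E[q_\ell(m_{t+1},s_{t+1})\mid\mathcal F_t,e_t,v_t]\ge\eta$ at every good kick time. If $J=\lceil C/\eta\rceil$, then $\mathbb P(\tau\le(J+1)(\ell+1))\ge1/2$.*

*Proof.* By Markov's inequality, with probability at least $3/4$, at least half of the kick times have $\|m_t\|\le R_1$. Given $\mathcal F_t$, each such time is good with probability at least $c$. Its round therefore succeeds with conditional probability at least $c\eta$. The probability that there are at least $J/2$ such rounds and all of them fail is at most $(1-c\eta)^{J/2}\le1/4$. ∎

### B. Attack Strategies A and B: Kicks in a Fixed Direction

To verify stealthiness, we bound the KL divergence of the whole process $(e_t,v_t)_{t\ge0}$ by the chain rule. The received data are a function of this process, and only kick times contribute. A bound of $2\epsilon^2$ thus gives $\epsilon$-stealthiness for all time.

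**Strategy A.** For $\gamma=0$, take $d_t=\pm r\bar s$, with the sign that maximizes $q_\ell(m_{t+1},s_{t+1})$.

Lemma 4 gives $\eta=cr^p$. Each kick shifts a Gaussian mean by $r$, so the total divergence is at most $CJr^2\le Cr^{2-p}$. Taking $r=c\epsilon^{2/(2-p)}$ proves Theorem 2(b).

**Strategy B.** Using fresh randomness, take $d_t=\pm r\bar s$ with probability $\omega/2$ each, and $d_t=0$ otherwise.

Now $\eta=c\omega r^p$. For $r\le1$, the $\chi^2$ divergence of one such transition is
$$\omega^2\big(\cosh(r^2\bar s^T\Sigma_w^{-1}\bar s)-1\big)\le C\omega^2r^4 .$$
The total KL divergence is therefore at most $C\omega r^{4-p}$. We use two choices of parameters.

- **(B1)** With $r=1$ and $\omega=c\epsilon^2$, the time is at most $C\epsilon^{-2}$.
- **(B2)** For $p<2$, with $\omega=1$ and $r=c\epsilon^{2/(4-p)}$, the time is at most $C\epsilon^{-2p/(4-p)}\log(1/\epsilon)$.

### C. Attack Strategies C and D: Using the Perception Error

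Let $\phi=\phi_\gamma$ with $\gamma>0$. Let $\mathbf M_t$ be the attack-free conditional law of $f(x_t)+Bu_t$ given $Y_{0:t}$, viewed as a function of the data. Explicitly, $\mathbf M_{-1}$ is the point mass at $0$, and $\mathbf M_t$ is the image under $x\mapsto f(x)+Bu_t$ of the law with density proportional to
$$\mathbf 1\{\phi(x)=y^P_t\}\ \psi_v(y^s_t-C_sx)\ (\mathbf M_{t-1}*\psi)(x).\tag{5}$$
Here $\psi_v$ is the density of $v_t$.

At a kick time we have $d_{t-1}=0$, so $\mathbf M_{t-1}$ is supported within $L\gamma$ of $m_t$. If the time is good, the last two factors in (5) lie between positive constants on the cell. The normalized density is then at least $c\gamma^{-n}$ there. By the choice of $\delta_*$, there are $c_1,c_2\in(0,1)$ such that
$$\mathbf M_t\ge c_2\mathbf U_t\quad\text{at every good kick time},\tag{6}$$
where $\mathbf U_t$ is uniform on the ball of radius $c_1\gamma$ around $\hat m_{t+1}$.

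**Strategy C.** At each kick time, draw $m_{t+1}$ afresh from $\mathbf M_t$. This determines $d_t$ through (3), and $\|d_t\|\le L\gamma$.

This attack is strictly stealthy. Indeed, suppose that $m_t$ has conditional law $\mathbf M_{t-1}$ given $Y_{0:t-1}$. Then $(e_t,Y_t)$ has its attack-free conditional law. So $f(e_t)+Bu_t$ has conditional law $\mathbf M_t$ given $Y_{0:t}$. The same holds for $m_{t+1}$, whether or not it is redrawn. The claim follows by induction.

The sum $m_{t+1}+s_{t+1}=f(x^a_t)+Bu_t$ does not depend on the draw. Pair each point $m$ of the concentric ball of radius $c_1\gamma/2$ with $m-(c_1\gamma/2)\bar s$. Applying Lemma 4 to these pairs and using (6) gives $\eta=c\gamma^p$. The time is at most $C\gamma^{-p}\log(1/\gamma)$.

**Strategy D.** Let $j\ge1$ and $\gamma\le r\le1$. Let $\mathbf U'_t$ be the measure of Lemma 3 with $b=c_1\gamma$, translated by $\hat m_{t+1}$. At a kick time with $\mathbf M_t\ge c_2\mathbf U_t$, draw $m_{t+1}$ from
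$$\mathbf M'_t=\mathbf M_t+c_2(\mathbf U'_t-\mathbf U_t).$$
At other kick times, draw it from $\mathbf M_t$. The distribution used depends only on $Y_{0:t}$.

Applying Lemma 4 to the two atoms gives
$$\eta=c(\gamma/r)^{2j}r^p=c\gamma^{2j}r^{2\vartheta}.$$
For stealthiness, compare this attack with Strategy C run at the same kick times, whose data have the attack-free law. Given $(e_i,v_i)_{i\le t}$, the two laws of $e_{t+1}$ either coincide or are $\mathbf M'_t*\psi$ and $\mathbf M_t*\psi$. By joint convexity and Lemma 3, the total divergence is at most
$$CJ\gamma^{4j}r^4\le C\gamma^{2j}r^{4-2\vartheta}.\tag{7}$$

*Proof of Theorem 2(a).* If the first term in (4) is maximal, use Strategy C. If the third is maximal, use (B1). Otherwise the middle term is strictly largest, and for $j=0$ we use (B2).

For $j\ge1$, we then have $\gamma^{j+2-\vartheta}<\epsilon<\gamma^j$. Put
$$r=c\,(\epsilon/\gamma^j)^{1/(2-\vartheta)}\le1,$$
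with $c$ so small that (7) is at most $2\epsilon^2$. If $r\ge\gamma$, Strategy D has $J\le C\Theta_p$ and $\ell\le C\log(1/\gamma)\le C\log\Theta_p$. If $r<\gamma$, then $\gamma^{-p}\le C\Theta_p$, and Strategy C suffices. ∎

**Remark 1.** The sufficient conditions of [1] suggest that a larger perception error improves resiliency. In the setting of Theorem 3, quantization has the opposite effect. It permits a strictly stealthy attack, of duration $\gamma^{-\kappa+o(1)}$.

**Remark 2.** Suppose that $h(\cdot,v)$ is a contraction in some norm, uniformly in $v$. Let $x_t$ be the attack-free trajectory with the same noise. By (3),
$$\|x^a_t-x_t-s_t\|\le C\big(\gamma+\max_{i<t}\|d_i\|\big).$$
Since $\|d_i\|\le\|s_{i+1}\|+L\|s_i\|$, Theorem 1 also holds for the goal $\|x^a_t-x_t\|\ge\alpha$ used in [3]. In Theorem 2, all kicks can be made smaller than any fixed constant by reducing $r$ by a constant factor. Its bounds therefore hold for every physical displacement $\alpha'<\alpha$.

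## V. Case Study: Open-Loop Stable Plants

Take $n=1$, $B=1$, any noise variances, and
$$f(x)=\frac x2\,\sin\!\big(b\log(1+x^2)\big),\qquad u_t=-f(y^P_t).$$
Since $|f(x)|\le|x|/2$, the open loop is globally exponentially stable and input-to-state stable. The instability hypotheses of [1] and [3] fail.

**Proposition 2.** *For every $\kappa_0\in(0,\infty)$, there is $b>0$ such that Assumptions 2 and 3 hold, $\kappa=\kappa_0$, and every $\alpha$ is attainable.*

*Proof.* With $\theta=b\log(1+x^2)$,
$$f'(x)=\tfrac12\sin\theta+\frac{bx^2}{1+x^2}\cos\theta .$$
This function is bounded, Lipschitz and not identically zero. Moreover $h=0$, so $\Lambda(p)=\log\mathbb E|f'(w)|^p$.

The quantity $\mathbb E|f'(w)|^{\kappa_0}$ is continuous in $b$ and vanishes at $b=0$. As $b\to\infty$, the variables $f'(w)/b$ stay bounded, and their second moment has a positive limit by the Riemann–Lebesgue lemma. Hence $\mathbb E|f'(w)|^{\kappa_0}\to\infty$, and it equals $1$ for some $b$. Since $|f'(w)|$ is not constant, strict Jensen's inequality gives $\kappa=\kappa_0$. It also follows that $\sup|f'|>1$.

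Finally, $\sup|f'|=\limsup_{x\to\infty}|f'(x)|=\sqrt{b^2+1/4}$, and $f''(x)\to0$ as $x\to\infty$. So Proposition 1(a) applies. ∎

For $\kappa=1$ and exact perception, the minimum times are $\epsilon^{-2+o(1)}$ for deterministic attacks and $\epsilon^{-2/3+o(1)}$ for randomized ones. By Remark 2, these attacks displace the true trajectory by any prescribed amount. Exponential stability of the open-loop equilibrium therefore does not provide the security suggested in [1].

For $\kappa=3$ and exact perception, $T^{\det}=\infty$ once $\epsilon$ is small. With quantized perception, the minimum time is $\Theta_3^{1+o(1)}$, where
$$\Theta_3=\min\{\gamma^{-3},\ \gamma^{-4/3}\epsilon^{-2/3},\ \epsilon^{-2}\}.$$
At $\epsilon=\gamma^2$ this is $\gamma^{-8/3}$. The moment-matching attack thus improves on both $\gamma^{-3}$ and $\epsilon^{-2}=\gamma^{-4}$.

## VI. Conclusion

Under Assumptions 1–3, with $0<\kappa<\infty$ and an attainable target, we have determined the exponent of the minimum duration of a stealthy shift attack for exact and quantized perception. The plant, controller and noise enter this exponent only through $\kappa$. With exact perception, the threshold for polynomial-time deterministic attacks is mean-square instability of the open-loop Jacobians along the closed-loop trajectory.

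The lower bounds use perception of the full state, and the constructions use exact state knowledge. We have not determined the exponents when either is unavailable, or when $\Lambda$ vanishes on an interval, as it does for integrators.

## Appendix

### A. A Lyapunov Function for the Offset

Fix $p>0$. For functions with $V(m,rs)=r^pV(m,s)$ for $r\ge0$, define
$$\mathcal LV(m,s)=\mathbb E\,V\big(h(m+w,v),\,f'(m+w)s\big).$$
We identify such functions with their restrictions to $X=\mathbb R^n\times\{\|s\|=1\}$.

Choose $k_0\ge1$ with $L^p\mu^{k_0}<1/2$, and put
$$W=1+N^{k_0},\qquad H(m,s)=W(m)\|s\|^p .$$
By (2) and Minkowski's inequality, there is a closed ball $K$ such that
$$L^p\,\mathbb EW(h(m+w,v))\le\tfrac12W(m)+C_0\mathbf 1_K(m).\tag{8}$$
Fix $\beta_0>0$ with $\beta_0\,\mathbb EW(h(m+w,v))\le W(m)$ for all $m$.

**Lemma 6.** *If $\Lambda(p)\ne0$, there are a continuous function $V$, homogeneous as above, and constants $\lambda\ge1$, $R_0$ and $\delta\in(0,1)$ with the following properties.*

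*(i) $\mathcal LV\ge\lambda V+H$, $|V|\le CH$, and $V(m,s)\le C\|s\|^p\mathbf 1\{\|m\|\le R_0\}$.*

*(ii) If $\Lambda(p)<0$, then $\lambda=1$ and $V\le-H$. If $\Lambda(p)>0$, then $\lambda>1$ and $V$ is positive somewhere.*

*(iii) For all $m,e,s,d$, and all $\|a\|\le\delta$ and $\|b\|\le\delta\|s\|$,*
$$|V(m+a,f'(e)s+b+d)-V(m,f'(e)s)|\le W(m)\big(\beta_0\|s\|^p+C\|d\|^p\big).$$

*Proof.* Let $\mathbb E_m$ refer to (1) with $x_0\sim\mathcal N(m,\Sigma_w)$. In this proof, $m_0=m$ and $m_{t+1}=h(x_t,v_t)$. Define
$$\rho(s)=\limsup_{t\to\infty}\,(\mathbb E_m\|\Phi_ts\|^p)^{1/t}.$$
This does not depend on $m$, by Lemma 1 applied to $F=\|\Phi_ts\|^p/(L^t\|s\|)^p$ with $q\downarrow1$.

The function $\rho$ is invariant under nonzero scaling and satisfies $\rho(s+s')\le\max\{\rho(s),\rho(s')\}$. Its sublevel sets are therefore nested subspaces. So $\rho$ takes finitely many values, the largest being $e^{\Lambda(p)}$. For a subspace $E$, write $\rho(E)=\max_E\rho$, and let $\|\cdot\|_E$ be the operator norm on $E$.

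*Step 1: a weighted bound.* Suppose that $E$ is invariant under every $f'(x)$ and that $\lambda>\max\{\rho(E),1/2\}$. We claim that
$$\mathbb E_m\|\Phi_t\|_E^p\le C\lambda^tW(m).\tag{9}$$
For $m\in K$, this follows from Lemma 1 with $q$ close to $1$. For general $m$, let $\sigma$ be the first time that $m_t\in K$. By (8), $L^{pi}\mathbb P_m(\sigma\ge i)\le2^{-i}W(m)$. The Markov property at $\sigma\wedge t$ gives
$$\mathbb E_m\|\Phi_t\|_E^p\le C\sum_{i=0}^t2^{-i}W(m)\lambda^{t-i},$$
which proves (9).

*Step 2: eigenmeasures.* Let $\lambda\ge1$. Suppose that a nonzero positive measure $\nu$ on $X$, with $\int W\,d\nu<\infty$, satisfies
$$\int\mathcal LV_0\,d\nu=\lambda\int V_0\,d\nu\qquad\text{for all }V_0\in C_c(X).\tag{10}$$
We claim that $\lambda$ is a value of $\rho$.

Both sides of (10) define finite measures, so it holds for all bounded Borel functions on $X$. Iterating with $V_0=\|s\|^p$ gives
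$$\int\mathbb E_m\|\Phi_ts\|^p\,d\nu=\lambda^t\nu(X).\tag{11}$$
Let $E$ be the smallest subspace containing $s$ for $\nu$-almost every $(m,s)$. Take $V_0=\operatorname{dist}(s,E)^p$ in (10). Since $\psi>0$ and $f'$ is continuous, $\nu$-almost every $s$ satisfies $f'(x)s\in E$ for all $x$. Thus $E$ is invariant, and (9) and (11) give $\lambda\le\rho(E)$.

Conversely, for $\lambda'>\lambda$, (11) shows that $\sum_t(\lambda')^{-t}\mathbb E_m\|\Phi_ts\|^p$ is finite $\nu$-almost everywhere. The subspace $\{\rho\le\lambda\}$ therefore contains $E$. Hence $\lambda=\rho(E)$.

*Step 3: construction of $V$.* If $\Lambda(p)<0$, take $\lambda=1$. Otherwise take $\lambda\in(1,e^{\Lambda(p)})$ outside the finite range of $\rho$. In both cases, $\lambda$ is not a value of $\rho$.

Let $\hat X$ be the one-point compactification of $X$, and put $g=\frac12-C_0/W$. By (8), $(\lambda-\mathcal L)H\ge Wg$ on $X$. For $V_0\in C_c(X)$, the function $(\mathcal L-\lambda)V_0$ is bounded and continuous. Therefore
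$$\big\{(\mathcal L-\lambda)V_0/W+c\,g:\ V_0\in C_c(X),\ c>0\big\}$$
is a convex cone in $C(\hat X)$.

Suppose that it contains no strictly positive function. The Hahn–Banach and Riesz theorems then give a probability measure $\hat\nu$ on $\hat X$ under which every element of the cone has nonpositive integral. Taking $V_0=0$ gives $\int g\,d\hat\nu\le0$. Since $g(\infty)=1/2$, we have $\hat\nu(X)>0$. Letting $c\downarrow0$ with $\pm V_0$ shows that $\nu=\hat\nu|_X/W$ satisfies (10). This contradicts Step 2.

After scaling, some element of the cone is thus at least $1$. The corresponding $V=V_0-cH$ satisfies (i).

*Step 4: the sign of $V$.* Iterating (i) gives
$$\lambda^{-t}\mathcal L^tV\ge V+\sum_{i<t}\lambda^{-i-1}\mathcal L^iH.$$
If $\Lambda(p)<0$, the left side is at most $C\,\mathbb E_m\|\Phi_ts\|^p$, which tends to $0$. Hence $V\le-H$.

If $\Lambda(p)>0$ and $V\le0$ everywhere, the series converges at every point. Then $\rho\le\lambda<e^{\Lambda(p)}$, a contradiction. This proves (ii).

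*Step 5: perturbations.* For each $\beta>0$, there are $\delta_\beta$ and $C_\beta$ such that
$$|V(m+a,z+y)-V(m,z)|\le W(m)(\beta\|z\|^p+C_\beta\|y\|^p)\qquad\text{for }\|a\|\le\delta_\beta .$$
For $\|y\|\le\delta_\beta\|z\|$, normalize $\|z\|=1$, and use that $V_0$ is uniformly continuous and $\log W$ is Lipschitz. For other $y$, use $|V|\le CH$.

Now take $\beta=\beta_0/(2L^p)$, $z=f'(e)s$ and $y=b+d$. Choosing $\delta\le\delta_\beta$ with $C_\beta(2\delta)^p\le\beta_0/2$ gives (iii). ∎

### B. Proof of Theorem 1

Fix an $\epsilon$-stealthy attack with $\mathbb P(\tau\le T)\ge1/2$, and put $D_t=\|d_t\|\wedge1$. We first bound from below the total size of the kicks that success requires. We then bound from above the total size that stealthiness allows.

*Step 1: success requires kicks.* Let $\sigma\le T$ be a random time with $\{t<\sigma\}\in\mathcal F_{t+1}$ and $\mathbb P(\sigma<T)\le1/8$. We show that
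$$\bar W\ \mathbb E\sum_{t<\sigma}D_t^p\ge c,\qquad \bar W=C\log^{k_0/2}(T+2).\tag{12}$$
If $h$ is bounded, $\bar W$ can be taken constant.

Take $V$ from Lemma 6, and put $Z_t=-V(m_t,s_t)\ge\|s_t\|^p$. Reducing $\alpha$ only makes success easier, so assume $L'\alpha\le\delta$. By (3),
$$m_{t+1}=h(e_t,v_t)+a_t,\qquad s_{t+1}=f'(e_t)s_t+b_t+d_t,$$
where $\|a_t\|\le C\gamma+\|d_t\|$ and $\|b_t\|\le L'\|s_t\|^2$. Take $\gamma$ so small that $C\gamma\le\delta/2$.

For $i<t<\tau$, we have $\|d_i\|\le(1+L)\alpha$. With probability at least $7/8$, all noise vectors up to time $T$ have norm at most $C\sqrt{\log(T+2)}$. On that event, (2) gives
$$W(h(e_t,v_t))\le\bar W\qquad\text{for all }t<\tau\wedge T.\tag{13}$$

Let $A_0$ be the whole sample space, and define
$$A_{t+1}=A_t\cap\{t<\tau\wedge\sigma,\ \|d_t\|\le\delta/2,\ W(h(e_t,v_t))\le\bar W\}\in\mathcal F_{t+1}.$$
On $A_{t+1}$, Lemma 6(iii) gives
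$$Z_{t+1}\le-V(h(e_t,v_t),f'(e_t)s_t)+\beta_0W(h(e_t,v_t))\|s_t\|^p+C\bar WD_t^p .$$
The first two terms on the right are nonnegative. By Lemma 6(i) and the choice of $\beta_0$, their sum has conditional mean at most $Z_t$ given $\mathcal F_t$. Hence
$$\mathbb E[Z_{t+1};A_{t+1}]\le\mathbb E[Z_t;A_t]-\mathbb E[Z_t;A_t,\tau=t]+C\bar W\,\mathbb E[D_t^p;t<\sigma].$$
Summing over $t<T$ and using $Z_0=0$, we obtain
$$\alpha^p\,\mathbb P(\tau\le T,\ A_\tau)\le C\bar W\,\mathbb E\sum_{t<\sigma}D_t^p .$$

If $\tau\le T$ but $A_\tau$ fails, then $\sigma<T$, or (13) fails, or $\|d_t\|>\delta/2$ for some $t<\sigma$. These events have total probability at most $1/4+C\,\mathbb E\sum_{t<\sigma}D_t^p$. This proves (12).

*Step 2: a test for each even moment.* Fix an integer $k\ge1$. For small $\gamma$, we construct uniformly bounded functions $g_m$, jointly Borel in $m$ and their argument, such that
$$c(\|a\|\wedge1)^{2k}\le\mathbb E\,g_m\big(\phi(m+a+w)-m\big)\le C(\|a\|\wedge1)^{2k}\qquad\text{for all }m,a.\tag{14}$$

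The function
$$\Gamma(a)=\big(1-e^{-a^T\Sigma_w^{-1}a/(4k)}\big)^k$$
is comparable to $(\|a\|\wedge1)^{2k}$. It is a linear combination of a constant and Gaussian densities with covariances at least $2\Sigma_w$. Hence $\Gamma=g^0*\psi$ for a bounded Lipschitz function $g^0$.

The derivatives $\partial^{\mathbf i}\psi$, for multi-indices $|\mathbf i|<2k$, are linearly independent. So there are $g^{(\mathbf i)}\in C_c^\infty$ with
$$\partial^{\mathbf l}(g^{(\mathbf i)}*\psi)(0)=\mathbf 1\{\mathbf l=\mathbf i\}\qquad\text{for }|\mathbf i|,|\mathbf l|<2k .$$

For a bounded Lipschitz $g$, put
$$\mathcal A_mg(a)=\int g(\phi(m+x)-m)\,\psi(x-a)\,dx .$$
Assumption 1 gives $|g(\phi(m+x)-m)-g(x)|\le\gamma\operatorname{Lip}(g)$. Differentiating the Gaussian factor shows that all derivatives of $\mathcal A_mg-g*\psi$ of order at most $2k$ are bounded by $C\gamma\operatorname{Lip}(g)$.

For small $\gamma$, we can therefore choose coefficients $c_{\mathbf i}(m)=O(\gamma)$ such that, for $g_m=g^0+\sum_{\mathbf i}c_{\mathbf i}(m)g^{(\mathbf i)}$, all derivatives of $\mathcal A_mg_m$ of order less than $2k$ vanish at $0$. Indeed, this is a linear system with matrix $I+O(\gamma)$ and right side $O(\gamma)$, both Borel in $m$. Taylor's formula now gives
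$$|\mathcal A_mg_m(a)-\Gamma(a)|\le C\gamma(\|a\|\wedge1)^{2k},$$
and (14) follows.

*Step 3: proof of (a).* Let $G_{t+1}=g_{\hat m_{t+1}}(y^P_{t+1}-\hat m_{t+1})$. Its conditional mean given $\mathcal F_{t+1}$ is the expectation in (14), with $m=\hat m_{t+1}$ and
$$a=m_{t+1}-\hat m_{t+1}=f(e_t)-f(y^P_t)-d_t .$$
Without an attack, $\|a\|\le L\gamma$. So the attack-free conditional mean $\bar G_t$ of $G_{t+1}$ given $Y_{0:t}$ has a version with values in $[0,C\gamma^{2k}]$ for all data.

Put $\xi_{t+1}=G_{t+1}-\bar G_t$. Under attack, $D_t\le(\|a\|\wedge1)+L\gamma$, and hence
$$\mathbb E[\xi_{t+1}\mid\mathcal F_{t+1}]\ge cD_t^{2k}-C\gamma^{2k}.$$
Lemma 2, with $b=C\sqrt T$, gives a time $\sigma_k\le T$ such that $\{t<\sigma_k\}\in\mathcal F_{t+1}$, $\mathbb P(\sigma_k<T)\le1/16$, and
$$\mathbb E\sum_{t<\sigma_k}D_t^{2k}\le C\big(T\gamma^{2k}+\epsilon\sqrt T\big).$$
This also holds for $k=0$, with $\sigma_0=T$.

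Take $\sigma=\sigma_j\wedge\sigma_{j+1}$. By Hölder's inequality,
$$\begin{aligned}\mathbb E\sum_{t<\sigma}D_t^p&\le C\big(T\gamma^{2j}+\epsilon\sqrt T\big)^{1-\vartheta}\big(T\gamma^{2j+2}+\epsilon\sqrt T\big)^{\vartheta}\\ &\le C\max\big\{T\gamma^p,\ T^{1-\vartheta/2}\gamma^{2j(1-\vartheta)}\epsilon^\vartheta,\ \epsilon\sqrt T\big\}.\end{aligned}$$
The second line follows by comparing $\epsilon\sqrt T$ with $T\gamma^{2j+2}\le T\gamma^{2j}$. If $T\le\Theta_p$, the maximum is at most $(T/\Theta_p)^{1/2}$. Then (12) gives $T\ge c\,\Theta_p/\log^{k_0}\Theta_p$.

*Step 4: proof of (b) and (c).* Let $\gamma=0$, and let the attack be deterministic. The noise history can be recovered recursively from the data, so $d_t$ is a function of $Y_{0:t}$. We evaluate the same function on attack-free data. For $0<b\le1$, define
$$r_t=\|d_t\|\wedge\Big(b^2-\sum_{i<t}r_i^2\Big)^{1/2},\qquad \xi_{t+1}=-r_t\operatorname{sign}\big(d_t^T(y^P_{t+1}-\hat m_{t+1})\big).$$
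Then $\sum_t\xi_t^2\le b^2$. Without an attack, $y^P_{t+1}-\hat m_{t+1}=w_t$, so the $\xi_t$ are martingale differences. Under attack, this residual is $w_t-d_t$, and
$$\mathbb E[\xi_{t+1}\mid\mathcal F_{t+1}]\ge c\,r_tD_t\ge c\,r_t^2 .$$

Let $\sigma'$ be the time from Lemma 2, and put
$$\sigma=T\wedge\min\Big\{t:\sum_{i\le t}\|d_i\|^2>b^2\Big\}.$$
On $\{\sigma<T,\ \sigma'=T\}$, we have $\sum_{t<\sigma'}r_t^2=b^2$. Lemma 2 therefore gives $\mathbb P(\sigma<T)\le1/16+C\epsilon/b$. Choose $b$ to be a large enough constant multiple of $\epsilon$ that this is at most $1/8$.

Since $\sum_{t<\sigma}D_t^2\le b^2$, Hölder's inequality and (12) give
$$\bar W\,T^{1-p/2}\epsilon^p\ge c\qquad\text{for }p\le2 .$$
For $p<2$, this yields (b). For $p=2$, it yields $\log(T+2)\ge c\epsilon^{-4/k_0}$. If $h$ is bounded, then $\bar W$ is constant, and for $p=2$ the inequality fails for every $T$ once $\epsilon$ is small. This proves (c). ∎

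### C. Proof of Lemma 4

For $p_1<p$, we have $\Lambda(p)\le\Lambda(p_1)+(p-p_1)\log L$. So we can fix $p_1\in(0,p)$ with $\Lambda(p_1)>0$. Apply Lemma 6 with $p_1$ in place of $p$. Choose $(m_*,\bar s)\in X$ with $V(m_*,\bar s)>0$, and $\alpha_0>0$ with $L'\alpha_0\le\delta$.

Run (3) without kicks from $m_0=m_*$. The fake states do not depend on the offset. We can therefore drive two offsets, $s_0=s$ and $\tilde s_0=s+r\bar s$, with the same fake states. Let $\Delta_t=\tilde s_t-s_t$, and let $\sigma$ be the first time that either offset has norm at least $\alpha_0$. For $t<\sigma$ and small $\gamma$,
$$\|\Delta_{t+1}-f'(e_t)\Delta_t\|\le\delta\|\Delta_t\|,\qquad \|m_{t+1}-h(e_t,v_t)\|\le\delta .$$
By Lemma 6(i) and (iii), the process $\lambda^{-t}V(m_t,\Delta_t)$, stopped at $\sigma$, is a submartingale. Moreover, $\|\Delta_t\|\le\max\{2,2L\alpha_0\}$ for $t\le\sigma$. The upper bound on $V$ gives, for every $\ell_1$,
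$$r^{p_1}V(m_*,\bar s)\le C\,\mathbb P(\sigma\le\ell_1,\ \|m_\sigma\|\le R_0)+C\lambda^{-\ell_1}.$$
Since $\lambda>1$, taking $\ell_1=\lceil C\log(4/r)\rceil$ yields
$$\mathbb P(\sigma\le\ell_1,\ \|m_\sigma\|\le R_0)\ge cr^{p_1}.$$

If $\alpha\le\alpha_0$, one of the two offsets has reached $\alpha$ on this event.

Suppose instead that $\alpha>\alpha_0$ is attainable. By continuity and compactness, there are finitely many finite sequences of balls with the following property. Every offset with norm in $[\alpha_0,\alpha]$ is driven beyond $\alpha$ whenever the fake state visits, in order, the balls of a suitable one of these sequences. From any $\|m\|\le R_0$, such a visit has probability at least $c$. Indeed, requiring also $\|v_t\|\le1$ keeps the successive means bounded, and $\psi$ is bounded below on compact sets. We apply the Markov property at $\sigma$ and add a constant to $\ell_1$.

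In both cases,
$$q_\ell(m_*,s)+q_\ell(m_*,s+r\bar s)\ge cr^{p_1}.$$
Finally, Lemma 1 with exponent $p/p_1$ gives $q_\ell(m,s')\ge c_R\,q_\ell(m_*,s')^{p/p_1}$ for every $s'$ and $\|m\|\le R$. Applying this to the larger of the two terms completes the proof. ∎

## References

[1] A. Khazraei, H. Pfister, and M. Pajic, "Attacks on perception-based control systems: Modeling and fundamental limits," arXiv:2206.07150.

[2] A. Khazraei and M. Pajic, "Resiliency of nonlinear control systems to stealthy sensor attacks," arXiv:2204.03217.

[3] A. Khazraei and M. Pajic, "Vulnerability analysis of nonlinear control systems to stealthy false data injection attacks," arXiv:2310.04516.

[4] Y. Mo and B. Sinopoli, "False data injection attacks in control systems," *First Workshop on Secure Control Systems*, 2010.

[5] T. Sui, Y. Mo, D. Marelli, X. Sun, and M. Fu, "The vulnerability of cyber-physical system under stealthy attacks," arXiv:2002.01557.

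[6] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

[7] A. Patil, K. Morgenstein, L. Sentis, and T. Tanaka, "Path integral methods for synthesizing and preventing stealthy attacks in nonlinear cyber-physical systems," arXiv:2504.17118.

[8] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[9] E. D. Santi, G. Chen, and D. Gündüz, "A square-root law for covert control of Markov decision processes," arXiv:2612.48345.

[10] L. M. Pecora and T. L. Carroll, "Synchronization in chaotic systems," *Phys. Rev. Lett.*, vol. 64, 1990.

[11] L. Arnold, "A formula connecting sample and moment stability of linear stochastic systems," *SIAM J. Appl. Math.*, vol. 44, 1984.

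[12] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[13] P. H. Baxendale and D. W. Stroock, "Large deviations and stochastic flows of diffeomorphisms," *Probab. Theory Related Fields*, vol. 80, 1988.

[14] A. S. Pikovsky, "Statistics of trajectory separation in noisy dynamical systems," *Phys. Lett. A*, vol. 165, 1992.

[15] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[16] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[17] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, 2017.

[18] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Math. Anal. Appl.*, vol. 4, 1962.

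[19] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
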